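# The price of a roughness penalty in functional linear prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shin and Hsing (2012) studied principal component prediction when the best predictor may be an unbounded linear functional of a curve, and suggested that least squares with a roughness penalty has a similar theory. We determine how far this is true. Under their assumptions the penalty predictor is consistent but can converge arbitrarily slowly, even in a Gaussian model with one point of impact. When the reproducing kernel Hilbert space of the process also lies in a Sobolev space, we find the exact worst-case exponent of the prediction error under each of three sets of moment conditions. The lower bounds hold in fixed models, along a subsequence of sample sizes, for every choice of the smoothing parameter. Under the moment conditions of Shin and Hsing, the exponent is always smaller than that of their minimax bound. For Gaussian processes the two agree exactly when the Sobolev index is as large as the eigenvalues permit and the coefficients of the target do not decay too fast. A time-changed Brownian motion with a singular slope exhibits the loss at all large sample sizes.

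*Keywords:* Smoothing spline; Unbounded linear functional; Principal components; Lower bound; Convergence rate

## 1. Introduction

A scalar response is commonly predicted from a random curve either by regression on principal components or by least squares with a penalty on the roughness of the slope. The theory of the first method describes the target by its principal component coefficients, while that of the second describes it relative to the penalty. This paper measures the second method against the assumptions made for the first.

We begin with the setting. Let $X$ be a zero-mean process on $[0,1]$ with continuous covariance function $K_X$ and paths in $L^2=L^2[0,1]$, whose inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $\lambda_1>\lambda_2>\cdots>0$ be the nonzero eigenvalues of the covariance operator, with eigenfunctions $\phi_j$. The standardized scores $U_j=\lambda_j^{-1/2}\langle X,\phi_j\rangle$ form an orthonormal basis of $L_X^2$, the mean-square closure of the span of the variables $X(t)$. Shin and Hsing [17] call

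$$Y=\eta+\varepsilon,\qquad \eta=\sum_{j\ge1}f_jU_j\in L^2_X,\qquad \mathbb E(\varepsilon\mid X)=0 \tag{1.1}$$

a *linear prediction model* (LPM). It includes the regression model $\eta=\langle b,X\rangle$, $b\in L^2$, as well as point evaluations and functionals of derivatives of $X$.

Let $W^u$ be the $L^2$ Sobolev space of order $u\ge0$ on $[0,1]$. Fix an integer $r\ge1$, and put $J(b,g)=\langle b^{(r)},g^{(r)}\rangle$ and $J(b)=J(b,b)$. Given an i.i.d. sample $(X_i,Y_i)$, $1\le i\le n$, the *penalty predictor* is $\widehat\eta_\rho=\langle\widehat b_\rho,X\rangle$, where $\rho>0$ and

$$\widehat b_\rho\in\operatorname*{argmin}_{b\in W^r}\Big\{\frac1n\sum_{i=1}^n(Y_i-\langle b,X_i\rangle)^2+\rho J(b)\Big\}. \tag{1.2}$$

Any minimizer may be used. As in Section 3 of [17], the means are known to be zero and no intercept is fitted. The mean squared prediction error for a new curve, given the sample, is

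$$\mathcal E_n(\rho)=\|\widehat\eta_\rho-\eta\|^2_{L_X^2}.$$

When $\lambda_j\asymp j^{-\alpha}$ and $|f_j|\le Cj^{-\kappa}$, Shin and Hsing obtain a polynomial rate for functional principal component regression (FPCR) under moment and spacing conditions. They also prove a minimax lower bound of order $n^{-\delta_*}$, where

$$\delta_*=\frac{2\kappa-1}{2\kappa},$$

and their rate matches it when $\kappa>\alpha+1$. Their motivating simulation, however, concerns (1.2): with Brownian $X$, the fitted slope imitates the term $X(1/2)$ by a spike. They conjectured that both predictors are robust in this sense, and left the corresponding theory for the penalty predictor to later work.

A small change in the process shows that this theory must look different. Let $B$ be a standard Brownian motion and consider

$$X(t)=B(\sqrt t),\qquad Y=\int_0^1\frac{X(t)}{t}\,dt+\varepsilon, \tag{1.3}$$

with an independent standard normal error. This model satisfies the assumptions of [17] with $\alpha=2$ and $\kappa=5/6$, so $\delta_*=2/5$. Ordinary ridge regression has error $O_p(n^{-2/5})$. We show that with the usual penalty, $r=2$, the error at the best smoothing parameter is of exact order $n^{-6/17}$. The goal of this paper is to find the largest possible loss of this kind.

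For slopes in $W^r$, prediction rates for (1.2) were obtained by Crambes et al. [5], Yuan and Cai [20] and Cai and Yuan [2]. The last paper stresses the alignment between the penalty and the covariance. Slopes outside the penalized space are allowed in [8,19], under source conditions involving the kernel that defines the penalty. Natterer [14] showed that an overly smooth penalty is harmless in an inverse problem whose operator is comparable from both sides with a power of the penalty. Cardot and Johannes [4] use a two-sided link of this type for projection estimators. We assume no such source condition and no two-sided link. We derive the approximation error from the assumptions of [17] and a one-sided smoothness condition on $X$, and prove that the resulting exponents cannot be improved.

Section 2 describes the penalty as seen from $L_X^2$ and gives examples. Section 3 states the results, and Section 4 discusses them. The proofs are in Section 5.

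## 2. The penalty in the linear prediction model

Throughout, $C$ and $c$ are positive constants that may change from line to line and may depend on the model.

### 2.1. Two notions of smoothness

The reproducing kernel Hilbert space $\mathcal H$ of $X$ consists of the functions $h(t)=\mathbb E[\zeta X(t)]$, $\zeta\in L_X^2$, with

$$\|h\|_{\mathcal H}^2=\mathbb E\zeta^2=\sum_j\langle h,\phi_j\rangle^2/\lambda_j;$$

see [15].

The penalty has its own basis. The eigenfunctions $e_k$ of $(-1)^rd^{2r}/dt^{2r}$ with natural boundary conditions form an orthonormal basis of $L^2$, and $\sup_k\|e_k\|_\infty<\infty$. The nondecreasing eigenvalues satisfy $\omega_k=0$ for $k\le r$ and $\omega_k\asymp k^{2r}$ for $k>r$. Moreover $J(g)=\sum_k\omega_k\langle g,e_k\rangle^2$, and the sum is finite exactly on $W^r$; see Proposition 2.2 of [16].

Put $|g|_u^2=\sum_kk^{2u}\langle g,e_k\rangle^2$. Then

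$$|g|_u\asymp\|g\|_{W^u}\quad(0\le u\le r),\qquad \|g\|_{W^u}\le C|g|_u\quad(u\ge0). \tag{2.1}$$

The first relation holds for $u=0$ and $u=r$, and the second holds for multiples of $2r$ by the differential equation. The other cases follow from the interpolation identity $[L^2,W^u]_\gamma=W^{\gamma u}$, $0<\gamma<1$ [12, Chapter 1].

### 2.2. Simultaneous diagonalization

Let $\mathcal N$ be the space of polynomials $P$ of degree less than $r$ with $\langle P,X\rangle=0$ a.s. These affect neither the criterion nor the prediction, so we may work in $\mathbb W=W^r\cap\mathcal N^\perp$. On this space

$$\|b\|_{W^r}^2\le C\{\mathbb E\langle b,X\rangle^2+J(b)\}. \tag{2.2}$$

Indeed, $J$ controls the component of $b$ orthogonal to $e_1,\dots,e_r$, and $\mathbb E\langle P,X\rangle^2$ is positive definite on the remaining finite-dimensional space. Thus $\mathbb W$ is a Hilbert space under each of the norms

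$$\|b\|_\rho^2=\mathbb E\langle b,X\rangle^2+\rho J(b).$$

The following diagonalization is standard; cf. [20].

**Proposition 2.1.** *There are an orthonormal basis $\{\xi_k\}$ of $L_X^2$ and numbers $\infty\ge\tau_1\ge\tau_2\ge\cdots>0$, at most $r$ of them infinite, such that*

$$\inf\Big\{J(b):\langle b,X\rangle=\sum_k z_k\xi_k\Big\}=\sum_k z_k^2/\tau_k,\qquad z\in\ell^2.$$

*For $k\ge r$ we have $\tau_{2k+1}\le\lambda_{k+1}/\omega_{k+1}$. Also, $\tau_k\ge t$ if $\mathbb E\langle b,X\rangle^2\ge tJ(b)>0$ for all nonzero $b$ in some $k$-dimensional subspace of $W^r$.*

**Proof.** Give $\mathbb W$ the norm $\|\cdot\|_\rho$ with $\rho=1$. The form $\mathbb E\langle b,X\rangle^2$ is compact. Let $t_k\in(0,1]$ be its positive eigenvalues and $b_k$ its orthonormal eigenvectors. Then $J(b_k,b_l)=(1-t_k)1\{k=l\}$, and components in the null space of the form only increase $J$. Take $\xi_k=t_k^{-1/2}\langle b_k,X\rangle$ and $\tau_k=t_k/(1-t_k)$. The $\xi_k$ are complete because $W^r$ is dense in $L^2$.

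If $b$ is orthogonal in $L^2$ to $e_1,\dots,e_k$ and $\phi_1,\dots,\phi_k$, then

$$\mathbb E\langle b,X\rangle^2\le\lambda_{k+1}\|b\|^2\le\lambda_{k+1}J(b)/\omega_{k+1}.$$

Both bounds on $\tau_k$ now follow from the min–max principle. □

### 2.3. Examples

In these examples $\varepsilon$ is standard normal and independent of $X$.

**Example 1.** Let $X=B$ and $\eta=X(1/2)+\langle g,X\rangle$ with $g\in L^2$. This is the motivating model of [17]. Here $\lambda_j=\{(j-\frac12)\pi\}^{-2}$, $|f_j|\le C/j$ and $\mathcal H\subset W^1$. The eigenfunctions are $\psi_j(t)=\pm\sqrt2\sin\{(j-\frac12)\pi t\}$, and we choose the signs so that $\psi_j(1/2)=1$.

**Example 2.** Keep the eigenvalues and eigenfunctions of Example 1 but pair them differently. For a permutation $\sigma$ of the positive integers and independent standard normal $U_j$, let

$$X=\sum_j\lambda_j^{1/2}U_j\psi_{\sigma(j)},\qquad \eta=X(1/2)=\sum_j\lambda_j^{1/2}U_j .$$

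Changing $\sigma$ applies an isometry to the curves and leaves the responses unchanged. Hence the error of FPCR does not depend on $\sigma$.

**Example 3.** Let $0<\theta<1$ and $1/2\le\nu<1+\theta/2$, and put

$$X(t)=B(t^\theta),\qquad \eta=\int_0^1t^{-\nu}X(t)\,dt .$$

The integral converges absolutely in $L^2_X$, although $t^{-\nu}\notin L^2$. Model (1.3) has $\theta=1/2$ and $\nu=1$.

## 3. The prediction rate of the penalty approach

The assumptions of [17] are as follows.

**(A1)** $\mathbb E\|X\|^4<\infty$ and $\mathbb EY^4<\infty$.

**(A2)** $\sup_j\mathbb EU_j^4<\infty$.

**(A3)** For some $\alpha>1$ and $\kappa>1/2$, we have $\lambda_j\asymp j^{-\alpha}$, $\lambda_j-\lambda_{j+1}\ge cj^{-\alpha-1}$ and $|f_j|\le Cj^{-\kappa}$.

Example 2 satisfies them with $\alpha=2$ and $\kappa=1$ for every $\sigma$. Our first result confirms that the penalty predictor is robust in the sense of consistency, and shows that these assumptions give it no rate.

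**Theorem 3.1.** (i) *In every LPM satisfying* (A1), *$\mathcal E_n(\rho_n)\to0$ in probability if $\rho_n\to0$ and $\rho_n\ge n^{-1/2}$.*

(ii) *For every sequence $\epsilon_n\downarrow0$ there is a permutation $\sigma$ such that the process in Example 2 has continuous paths and, for every $r\ge1$,*

$$\mathbb P\Big(\inf_{\rho>0}\mathcal E_n(\rho)\ge\epsilon_n\Big)\to1 .$$

We therefore add a smoothness condition.

**(A4)** For some $q>0$, $\|h\|_{W^q}\le C\|h\|_{\mathcal H}$ for all $h\in\mathcal H$.

The embedding of $W^q$ in $L^2$ has singular values of order $k^{-q}$, so (A3) and (A4) force $q\le\alpha/2$. Brownian motion and its integrals have $q=\alpha/2$. Condition (A4) also follows from the path condition $\mathbb E\|X\|^2_{W^q}<\infty$, by the Cauchy–Schwarz inequality.

The rate depends on the moment assumptions, so we consider three classes. For given $\alpha,\kappa,q$, let $\mathcal M_1$ be the class of LPMs satisfying (A1)–(A4). Let $\mathcal M_2$ be the subclass of $\mathcal M_1$ in which $\mathbb E(\varepsilon^2\mid X)$ is bounded. Let $\mathcal M_3$ be the subclass of $\mathcal M_1$ in which

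$$\mathbb E\zeta^4\le C(\mathbb E\zeta^2)^2\quad\text{for all }\zeta\in L_X^2, \tag{3.1}$$

as holds for Gaussian $X$. Define

$$\beta=\frac{2\kappa-1}{\alpha},\qquad \beta_0=\min\Big(2,1+\frac rq\Big),\qquad s=\frac{q}{r+q}\min(\beta,\beta_0),\qquad a=2r+\alpha,$$

so that $0<s\le1$, and put

$$\delta_1=\min\Big(\frac{\alpha s}{1+\alpha s},\frac{\alpha s}2\Big),\qquad
\delta_2=\min\Big(\frac{as}{1+as},\frac{\alpha s}2\Big),\qquad
\delta_3=\frac{as}{1+as}. \tag{3.2}$$

**Theorem 3.2.** *Let $\ell\in\{1,2,3\}$ and $\rho_n=n^{-\delta_\ell/s}$. For every model in $\mathcal M_\ell$,*

$$\mathcal E_n(\rho_n)=\begin{cases}O_p(n^{-\delta_\ell})&\text{if }\beta\ne\beta_0,\\ O_p(n^{-\delta_\ell}\log n)&\text{if }\beta=\beta_0.\end{cases}$$

The main result is that all three exponents are exact for all values of the parameters.

**Theorem 3.3.** *Let $r\ge1$, $\alpha>1$, $\kappa>1/2$, $0<q\le\alpha/2$ and $\ell\in\{1,2,3\}$. For every sequence $\epsilon_n\downarrow0$ there is a model in $\mathcal M_\ell$, with $\lambda_j=j^{-\alpha}$, such that*

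$$\limsup_{n\to\infty}\mathbb P\Big(\inf_{\rho>0}\mathcal E_n(\rho)\ge\epsilon_nn^{-\delta_\ell}\Big)\ge\frac12 .$$

*For $\ell=3$ the model can be taken jointly Gaussian. If $2q<\alpha-1$, the models can be taken to satisfy $\mathbb E\|X\|_{W^q}^2<\infty$.*

The infimum is inside the probability, so the bound covers generalized cross-validation and every other data-driven choice of $\rho$. In Example 3, neither the factor $\epsilon_n$ nor a subsequence is needed.

**Theorem 3.4.** *The model of Example 3 belongs to $\mathcal M_3$ with*

$$\alpha=2,\qquad q=\frac{1+\theta}2,\qquad \kappa=\frac32-\frac{2\nu-1}{1+\theta},\qquad s=\frac{2+\theta-2\nu}{2r+1+\theta}.$$

*For every $r\ge1$ we have $\delta_3<\delta_*$ and*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathbb P\Big(M^{-1}\le n^{\delta_3}\inf_{\rho>0}\mathcal E_n(\rho)\le M\Big)=1 .$$

**Remarks.** (i) Since $\alpha s<2\kappa-1$, we always have $\delta_1<\delta_*$. Next, $aq/(r+q)\le\alpha$, with equality only for $q=\alpha/2$. Hence $\delta_3\le\delta_*$, and

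$$\delta_3=\delta_*\iff q=\alpha/2\ \text{ and }\ 2\kappa-1\le\alpha+\min(\alpha,2r). \tag{3.3}$$

For $\delta_2=\delta_*$ one needs, in addition, $\kappa\ge1+2r/\alpha$. Condition (3.3) implies $\kappa\le\alpha+1/2$. Thus the penalty predictor can be polynomially slower than FPCR throughout the range $\kappa>\alpha+1$ in which [17] proves FPCR optimal.

(ii) Example 1 satisfies (3.3), so its error is $O_p(n^{-1/2})$ for every $r$. This accounts for the simulation in [17]. For the same $\alpha,\kappa,q$ and $r=2$, however, $\delta_1=\delta_2=1/6$.

(iii) The loss is caused by the derivative in the penalty. If $J(b)$ is replaced by $\|b\|^2$ and $W^r$ by $L^2$, the proof of Theorem 3.2 applies with $\tau_k=\lambda_k$ and, for $\beta<1$, with $s=\beta$ and $a=\alpha$. This gives the familiar rate $n^{-\delta_*}$ for ridge regression under (A1)–(A3) and (3.1), as stated for (1.3).

(iv) If $q\ge r$ and $\beta>\beta_0$, then $s=1$ and the slope belongs to $W^r$. In that case the upper bounds for $\ell=2,3$ are of the kind obtained in [5,2], and we do not claim them as new.

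## 4. Conclusions and discussion

(i) The assumptions of [17] give the penalty predictor consistency but no rate. With (A4), its worst-case exponents are those in (3.2).

(ii) The exponent $s$ describes the bias. Condition (A4) allows a direction of variance $\lambda$ to oscillate at frequency $\lambda^{-1/(2q)}$, and the penalty suppresses such a direction unless $\rho$ is at most of order $\lambda^{(r+q)/q}$.

(iii) Condition (A2) controls fourth moments in the principal component basis, whereas the penalty works in the basis $\{\xi_k\}$. A lightly penalized direction can combine many scores and have a very large kurtosis. This is what separates $\delta_1$ and $\delta_2$ from $\delta_3$.

(iv) In contrast with the two-sided setting of [14], raising the order of the penalty can do harm. The exponents $\delta_1$ and $\delta_2$ tend to zero as $r\to\infty$. When $q<\alpha/2$ and $\beta\le1$, the exponent $\delta_3$ strictly decreases in $r$.

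(v) We have not determined whether the logarithm at $\beta=\beta_0$ is necessary. The upper bounds concern fully observed curves and a smoothing parameter that depends on $\alpha,\kappa,q$.

## 5. Proofs

We write $\mathbb P_n$ for the sample average. The minimizers in (1.2) satisfy the normal equation

$$\rho J(\widehat b_\rho,g)=\mathbb P_n\big[(Y-\langle\widehat b_\rho,X\rangle)\langle g,X\rangle\big],\qquad g\in W^r. \tag{5.1}$$

### 5.1. Proofs of Theorems 3.1(i) and 3.2

Let

$$\mathcal A(\rho)=\min_{b\in \mathbb W}\big\{\|\eta-\langle b,X\rangle\|^2_{L_X^2}+\rho J(b)\big\},\qquad H_\rho=\sup_{b\in\mathbb W,\ \|b\|_\rho=1}\langle b,X\rangle^2 .$$

Proposition 2.1 and its proof show that $\mathcal A(\rho)\to0$ as $\rho\to0$, and that $H_\rho=\sum_k\xi_k^2/(1+\rho/\tau_k)$ a.s. For $\rho\le1$, (2.2) gives $\sum_j(\lambda_j+\rho)\langle b,\phi_j\rangle^2\le C\|b\|_\rho^2$. By the Cauchy–Schwarz inequality,

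$$H_\rho\le C\sum_j\frac{\lambda_j}{\lambda_j+\rho}U_j^2\le C\|X\|^2/\rho. \tag{5.2}$$

Also, $\mathbb E\varepsilon^4\le16\,\mathbb EY^4<\infty$.

If $\rho_n\ge n^{-1/2}$, then (5.2) gives $\mathbb EH^2_{M\rho_n}/n\le CM^{-2}$ for large $n$. Lemma 5.1 below yields $\mathcal E_n(\rho_n)=O_p(\mathcal A(\rho_n)+n^{-1/2})$, which proves Theorem 3.1(i).

Under (A2) and (A3), Minkowski's inequality in (5.2) and Proposition 2.1 give, respectively,

$$(\mathbb EH_\rho^2)^{1/2}\le C\rho^{-1/\alpha},\qquad \mathbb EH_\rho\le C\rho^{-1/a}. \tag{5.3}$$

Under (3.1), Minkowski's inequality also gives $(\mathbb EH_\rho^2)^{1/2}\le C\,\mathbb EH_\rho$. Therefore $\mathbb E(\varepsilon^2H_\rho)$ is at most $C\rho^{-1/\alpha}$ in $\mathcal M_1$, and at most $C\rho^{-1/a}$ in $\mathcal M_2$ and $\mathcal M_3$. For $\rho_n=n^{-\delta_\ell/s}$, (3.2) then implies

$$\mathbb E(\varepsilon^2H_{\rho_n})/n\le C\rho_n^s=Cn^{-\delta_\ell}.$$

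For $\ell=1,2$ we have $\rho_n\ge n^{-\alpha/2}$, so $\mathbb EH_{M\rho_n}^2/n\le CM^{-2/\alpha}$ for large $n$. For $\ell=3$ we have $\mathbb EH_{\rho_n}/n\to0$. Thus Lemma 5.1 applies in every case, and Lemma 5.2 completes the proof of Theorem 3.2. □

The first lemma is a version of the effective-dimension argument of [3], with a truncation in the spirit of [10].

**Lemma 5.1.** *Assume* (A1) *and let $\rho=\rho_n\to0$. Suppose that either*

(a) *$\lim_{M\to\infty}\limsup_n\mathbb EH_{M\rho}^2/n=0$, or*

(b) (3.1) *holds and $\mathbb EH_\rho/n\to0$.*

*Then*

$$\mathcal E_n(\rho)+\rho J(\widehat b_\rho)=O_p\big(\mathcal A(\rho)+\mathbb E(\varepsilon^2H_\rho)/n\big).$$

**Proof.** Put $\|b\|_{n,\rho}^2=\mathbb P_n\langle b,X\rangle^2+\rho J(b)$. Let $Z_\rho$ represent $b\mapsto\langle b,X\rangle$ in $(\mathbb W,\|\cdot\|_\rho)$, so that $\|Z_\rho\|_\rho^2=H_\rho$. We first show that

$$\sup_{b\ne0}\|b\|_\rho/\|b\|_{n,\rho}=O_p(1). \tag{5.4}$$

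In case (a), the squared Hilbert–Schmidt norm of $(\mathbb P_n-\mathbb E)(Z_{M\rho}\otimes Z_{M\rho})$ has mean at most $\mathbb EH^2_{M\rho}/n$. Hence, for $M\ge1$ and outside an event of probability at most $4\mathbb EH^2_{M\rho}/n$, every $b$ satisfies

$$M\|b\|^2_{n,\rho}\ge\|b\|^2_{n,M\rho}\ge\tfrac12\|b\|^2_{M\rho}\ge\tfrac12\|b\|_\rho^2 .$$

In case (b), let $F(x)=\min(x^2,L^2)$. For $\|b\|_\rho=1$, (3.1) gives

$$\|b\|_{n,\rho}^2\ge1-CL^{-2}-\sup_{\|g\|_\rho\le1}|(\mathbb P_n-\mathbb E)F(\langle g,X\rangle)|.$$

The function $F$ is $2L$-Lipschitz and vanishes at zero. By symmetrization and contraction [11, Theorem 4.12], the supremum has mean at most $8L(\mathbb EH_\rho/n)^{1/2}$, which tends to zero. A large fixed $L$ gives (5.4).

Now let $b_0$ attain $\mathcal A(\rho)$, and put $g=\widehat b_\rho-b_0$. By (5.1),

$$\begin{aligned}\|g\|_{n,\rho}^2&=\mathbb P_n[(Y-\langle b_0,X\rangle)\langle g,X\rangle]-\rho J(b_0,g)\\
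&\le\|g\|_\rho\|\mathbb P_n(\varepsilon Z_\rho)\|_\rho+\|g\|_{n,\rho}\big\{\mathbb P_n(\eta-\langle b_0,X\rangle)^2+\rho J(b_0)\big\}^{1/2}.\end{aligned}$$

The expression in braces has mean $\mathcal A(\rho)$, and $\mathbb E\|\mathbb P_n(\varepsilon Z_\rho)\|_\rho^2=\mathbb E(\varepsilon^2H_\rho)/n$. Together with (5.4), this gives the required order for $\|g\|_\rho^2$. Finally, $\mathcal E_n(\rho)+\rho J(\widehat b_\rho)\le2\|g\|_\rho^2+2\mathcal A(\rho)$. □

**Lemma 5.2.** *Assume* (A3) *and* (A4), *and let $0<\rho\le1/2$. Then $\mathcal A(\rho)\le C\rho^s$ if $\beta\neq\beta_0$, and $\mathcal A(\rho)\le C\rho^s\log(1/\rho)$ if $\beta=\beta_0$.*

**Proof.** Put

$$\mu=\rho^{q/(r+q)},\qquad b_\mu=\sum_{\lambda_j>\mu}\lambda_j^{-1/2}f_j\phi_j,\qquad \Sigma_\mu=\sum_{\lambda_j>\mu}f_j^2\lambda_j^{-\beta_0}.$$

By (A3), $\|\eta-\langle b_\mu,X\rangle\|_{L_X^2}^2\le C\mu^\beta$.

Suppose that $q\ge r$. Interpolating between the $L^2$ norm and (A4) gives $\|h\|^2_{W^r}\le C\sum_j\lambda_j^{-r/q}\langle h,\phi_j\rangle^2$ for $h\in\mathcal H$. Hence $\rho J(b_\mu)\le C\mu^{\beta_0}\Sigma_\mu$.

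Suppose instead that $q<r$, so that $\beta_0=2$. By (A4) and (2.1), $|b_\mu|_q^2\le C\Sigma_\mu$. Also, for $g\in L^2$,

$$\|\langle g,X\rangle\|_{L_X^2}=\sup_{\|h\|_{\mathcal H}\le1}\langle g,h\rangle\le C|g|_{-q}.$$

Let $b$ be the projection of $b_\mu$ on the span of $\{e_k:k\le D\}$, where $D=\mu^{-1/(2q)}$. Then

$$\|\langle b_\mu-b,X\rangle\|_{L_X^2}^2+\rho J(b)\le C(D^{-4q}+\rho D^{2r-2q})|b_\mu|_q^2\le C\mu^2\Sigma_\mu .$$

In both cases,

$$\mathcal A(\rho)\le C\mu^\beta+C\mu^{\beta_0}\sum_{j\le C\mu^{-1/\alpha}}j^{\alpha(\beta_0-\beta)-1}.$$

The result follows because $\mu^{\min(\beta,\beta_0)}=\rho^s$. □

### 5.2. Proof of Theorem 3.1(ii)

We use only permutations that fix every odd integer, and realize all the models with the same scores and errors. Almost surely there is a unique $b_n^*$ in the span of $\psi_1,\psi_3,\dots,\psi_{2n-1}$ with $\langle b_n^*,X_i\rangle=Y_i$ for all $i\le n$. It does not depend on $\sigma$. Comparing criteria in (1.2) gives $J(\widehat b_\rho)\le J(b_n^*)$ for every $\rho$.

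No nonzero polynomial $P$ is orthogonal to all $\psi_j$ with $j$ odd. Indeed, for $x=(j-\frac12)\pi$ with $j$ odd,

$$\int_0^1P(t)\sin(xt)\,dt=\sum_{l\ge0}(-1)^l\big\{P^{(2l)}(0)x^{-2l-1}+P^{(2l+1)}(1)x^{-2l-2}\big\},$$

which is a nonzero polynomial in $1/x$. So (2.2), applied to the process formed by the odd terms, holds on all of $W^r$ with a constant independent of $\sigma$.

If $\mathcal E_n(\rho)\le1$, then $\sum_{j\text{ odd}}\lambda_j\langle\widehat b_\rho,\psi_j\rangle^2\le4$. An integration by parts then gives

$$k|\langle\widehat b_\rho,\psi_k\rangle|\le C\|\widehat b_\rho\|_{W^1}\le C_r\{1+J(b_n^*)^{1/2}\}\quad\text{for all }k. \tag{5.5}$$

Choose $M_n$ so that, for every $r\le n$, the right side is at most $M_n$ with probability at least $1-1/n$.

For large $n$, let $j(n)$ be the largest power of two with $\lambda_{j(n)}\ge4\epsilon_n$. Since $j(n)\to\infty$, there are distinct multiples of six $k_i\ge2^i$ such that $k_i\ge2M_n$ whenever $j(n)=2^i$. Let $\sigma$ exchange $2^i$ and $k_i$ for each $i\ge1$, and fix all other integers. The sum of $\lambda_j^{1/2}$ over the moved indices is finite. Thus $X$ differs from a Brownian motion by an a.s. uniformly convergent series, and has continuous paths.

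With probability tending to one, every $\rho$ satisfies either $\mathcal E_n(\rho)>1$ or, by (5.5),

$$\mathcal E_n(\rho)\ge\lambda_{j(n)}\big(1-\langle\widehat b_\rho,\psi_{\sigma(j(n))}\rangle\big)^2\ge\lambda_{j(n)}/4\ge\epsilon_n. \qquad\square$$

### 5.3. Proof of Theorem 3.3

We construct a covariance for which every accurate fit leaves a residual that is positively correlated, in the sample, with a certain variable. Three choices of distribution then give the three exponents. Combining widely separated scales in one model is a classical device for individual lower bounds [9, Chapter 3]. Design points that the sample misses are also familiar from distribution-free regression; see [13].

Put $\lambda_j=j^{-\alpha}$. Let $I(p)$ be the set of the $p$ even integers in $(2p,4p]$, and let $u(p)=p^{-1/2}1_{I(p)}\in\ell^2$. We write $x\cdot y$ and $|x|$ for the inner product and norm of $\ell^2$.

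Lemma 5.3 below produces numbers $c_1,p_1,c_2,p_2,\dots$ in this order. Each $c_i\in(0,1)$ is determined by the earlier choices, and $p_i$ may then be any sufficiently large integer. The vectors $u_i=u(p_i)$ have disjoint supports. The lemma also produces an orthonormal system $\{\phi_j\}$ and a sequence $f$. For any uncorrelated $U_j$ with mean zero and variance one, $X=\sum_j\lambda_j^{1/2}U_j\phi_j$ and $\eta=\sum_jf_jU_j$ have the following properties.

**(P1)** The function $K_X$ is continuous, (A3) and (A4) hold, and $\tau_k\ge ck^{-a}$. If $2q<\alpha-1$, then $\mathbb E\|X\|^2_{W^q}<\infty$.

**(P2)** The sequence $f$ vanishes on every $I(p_i)$.

**(P3)** There is $g_i\in W^r$ with $\langle g_i,X\rangle=V_i:=u_i\cdot U$ such that, for $b\in W^r$,

$$\|\langle b,X\rangle-\eta\|^2_{L_X^2}\le c_ip_i^{-\alpha s}\quad\Longrightarrow\quad J(b,g_i)\ge c_ip_i^{\alpha-\alpha s/2}.$$

At stage $i$, call $\rho$ *accurate* if $\mathcal E_n(\rho)\le c_ip_i^{-\alpha s}$. By (5.1) and (P3), an accurate $\rho$ satisfies

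$$\mathbb P_n[(Y-\widehat\eta_\rho)V_i]\ge\rho\,c_ip_i^{\alpha-\alpha s/2}>0. \tag{5.6}$$

Let $t_\rho$ be the inner product of $\widehat\eta_\rho$ and $V_i$ in $L_X^2$. By (P2),

$$t_\rho^2\le\mathcal E_n(\rho). \tag{5.7}$$

For each exponent $\delta$ below, we find sample sizes $n_i$, tending to infinity with $p_i$, such that

$$\liminf_{i\to\infty}\mathbb P\Big(\inf_\rho\mathcal E_{n_i}(\rho)\ge c_i'n_i^{-\delta}\Big)\ge\frac12. \tag{5.8}$$

Here $c_i'>0$ depends only on $i$, $c_i$ and $r,\alpha,\kappa,q$. This suffices, since $p_i$ can be taken so large that $\epsilon_{n_i}\le c_i'$.

*The exponent $\alpha s/2$.* Let $\pi_i=p_i^{-2}$ for $i\ge1$ and $\pi_0=1-\sum_{i\ge1}\pi_i$. We may assume that $\pi_0\ge1/2$. Take independently a label $T$ with $\mathbb P(T=i)=\pi_i$, a symmetric sign $S$, and a sequence $G$ of independent standard normals. Put

$$U=\begin{cases}\pi_0^{-1/2}\big\{G-\sum_i(u_i\cdot G)u_i\big\}&\text{if }T=0,\\ Sp_iu_i&\text{if }T=i\ge1.\end{cases} \tag{5.9}$$

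These scores have mean zero and identity covariance, and $\mathbb EU_j^4\le3/\pi_0+1\le7$. Consequently $\mathbb E\|X\|^4\le7(\sum_j\lambda_j)^2$. Moreover,

$$V_i=Sp_i1\{T=i\},\qquad \eta=\pi_0^{-1/2}1\{T=0\}\sum_jf_jG_j,$$

so $\mathbb E\eta^4<\infty$. With an independent standard normal error, the model belongs to $\mathcal M_2$.

Let $n_i=\lfloor p_i^2/i\rfloor$. With probability at least $1-1/i$, no observation has label $i$. Then the left side of (5.6) is zero, so no $\rho$ is accurate. Since $p_i^2\le2in_i$, this proves (5.8) with $\delta=\alpha s/2$.

*The exponent $\alpha s/(1+\alpha s)$, for $\alpha s>1$.* Keep (5.9), but multiply the standard normal error by $(p_i/i)^{1/2}$ when $T=i\ge1$. Then $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E\varepsilon^4\le3(1+\sum_ii^{-2})$, so the model belongs to $\mathcal M_1$.

Write $p=p_i$ and take $n=n_i=\lfloor p^{1+\alpha s}\rfloor$. Let $N$ be the number of observations with label $i$. Since $n/p^2\to\infty$, we have $1\le N\le2n/p^2$ with probability tending to one. At these observations $\eta=0$ and $\widehat\eta_\rho=Sp\,t_\rho$. Hence

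$$\mathbb P_n[(Y-\widehat\eta_\rho)V_i]=\frac{Np^2}{n}(\bar\varepsilon-t_\rho),\qquad \bar\varepsilon=\frac1{Np}\sum_{l:T_l=i}S_l\varepsilon_l .$$

Given the labels, $\bar\varepsilon$ is centered normal with variance $1/(iNp)\ge p/(2in)$. Thus $\bar\varepsilon\le-\{p/(2i^3n)\}^{1/2}$ with probability at least $1/2-o(1)$.

On this event, (5.6) forces $t_\rho<\bar\varepsilon$ for every accurate $\rho$. By (5.7),

$$\inf_\rho\mathcal E_n(\rho)\ge\min\Big(c_ip^{-\alpha s},\frac p{2i^3n}\Big)\ge\min\Big(c_i,\frac1{2i^3}\Big)p^{-\alpha s}.$$

This proves (5.8) with $\delta=\alpha s/(1+\alpha s)$.

*The exponent $as/(1+as)$.* Let the scores and the error be independent standard normals. The model belongs to $\mathcal M_2\cap\mathcal M_3$. Put $\rho_0=p_i^{-\alpha}$ and $n=n_i=\lceil\rho_0^{-s-1/a}\rceil$, so that $\rho_0^s\asymp\rho_0^{-1/a}/n\asymp n^{-\delta_3}$.

Comparison with $b=0$ in (1.2) gives $\rho J(\widehat b_\rho)\le\mathbb P_nY^2$. Every accurate $\rho\ge\rho_0$ therefore satisfies

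$$\|\widehat b_\rho\|_{\rho_0}^2\le(1+\|\eta\|_{L_X^2})^2+\mathbb P_nY^2=O_p(1).$$

Uniformly over such $\rho$,

$$|\mathbb P_n[(Y-\widehat\eta_\rho)V_i]|\le|\mathbb P_n(YV_i)|+|t_\rho|+\|\widehat b_\rho\|_{\rho_0}\|(\mathbb P_n-\mathbb E)(V_iZ_{\rho_0})\|_{\rho_0}=O_p(\rho_0^{s/2}).$$

Here we used $\mathbb E(YV_i)=0$, (5.7), and $\mathbb E(V_i^2H_{\rho_0})\le3\mathbb EH_{\rho_0}\le C\rho_0^{-1/a}$. Comparing with (5.6), we see that with probability tending to one every accurate $\rho$ is at most $i\rho_0/c_i$.

Let $d=\lfloor(i\rho_0/c_i)^{-1/a}\rfloor$. Then $d/n\to0$, and $d\ge\log^2n$ if $p_i$ is large enough. By Lemma 5.4, with probability tending to one,

$$\inf_\rho\mathcal E_n(\rho)\ge\min\{c_i\rho_0^s,\ d/(in)\}.$$

This proves (5.8) with $\delta=\delta_3$.

By (3.2), each $\delta_\ell$ is the exponent of one of these three models, and that model belongs to $\mathcal M_\ell$. □

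**Lemma 5.3.** *Let $r\ge1$, $\alpha>1$, $\kappa>1/2$ and $0<q\le\alpha/2$. There is a construction, with the order of choices described above, that satisfies* (P1)–(P3).

**Proof.** Let $\Lambda=\operatorname{diag}(\lambda_j)$. Stage $i$ uses two odd frequencies $k<D$, an even index $l$, and blocks $I(m)$ and $I(p)$, where $p=p_i$. First choose $k$ larger than $r$ and all earlier frequencies, and $l$ larger than $2^i$ and all earlier indices. The constants in $\asymp_i$ may depend on $i$ and on choices made before $p$, but not on $p$. There are three cases.

(a) If $\beta\le\beta_0$, let $m=\lfloor p^{q/(r+q)}\rfloor$, and let $D$ be the largest odd integer with $D^{2q}\le2^{-i}m^\alpha$. Put $v=u(m)$, and $f_j=j^{-\kappa}$ for $j\in I(m)$.

(b) If $\beta>\beta_0$ and $q\le r$, take $m$ and $D$ as in (a). Put $v=m^{-\alpha/2}1_{\{l\}}+(1-m^{-\alpha})^{1/2}u(m)$ and $f_l=l^{-\kappa}$.

(c) If $\beta>\beta_0$ and $q>r$, fix an odd $D$ with $\omega_D\ge2\omega_k$, and then $m\ge l$ with $D^{2q}\le2^{-i}m^\alpha$, before choosing $p$. Define $v$ and the $f_j$ as in (a).

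For all sufficiently large $p$,

$$l\le m\le p/2,\qquad \omega_D\ge2\omega_k,\qquad D^{2q}\le2^{-i}m^\alpha. \tag{5.10}$$

Set all unassigned $f_j$ equal to zero. Then (P2) and (A3) hold. Put $w=\Lambda^{-1/2}u(p)/|\Lambda^{-1/2}u(p)|$. The vectors $v,w$ of all the stages are orthonormal.

Let $\Phi_0x=\sum_jx_je_{2(j+r)}$. Define $\Phi$ to agree with $\Phi_0$ on the orthogonal complement of all the $v,w$, and at each stage put

$$\Phi w=\cos\vartheta\,e_k+\sin\vartheta\,e_D,\qquad \Phi v=\cos\vartheta\,e_D-\sin\vartheta\,e_k,\qquad \vartheta=\arcsin D^{-r}.$$

The frequencies $k,D$ are odd and distinct, so $\Phi:\ell^2\to L^2$ is an isometry. Let $\phi_j=\Phi1_{\{j\}}$.

*Proof of* (P3). Put $g_i=\Phi\Lambda^{-1/2}u(p)$. Then $\langle g_i,X\rangle=V_i$, and $g_i$ equals $\Phi w$ times a number at least $p^{\alpha/2}$. For $b\in W^r$,

$$J(b,\Phi w)=R\langle b,\Phi w\rangle+Q\langle b,\Phi v\rangle,$$

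where

$$R=\omega_k\cos^2\vartheta+\omega_D\sin^2\vartheta\asymp_i1,\qquad Q=(\omega_D-\omega_k)\sin\vartheta\cos\vartheta\asymp D^r .$$

Let $z_j=\lambda_j^{1/2}\langle b,\phi_j\rangle$ and $y=\Lambda^{-1/2}(Rw+Qv)$. Then $\|\langle b,X\rangle-\eta\|_{L_X^2}=|z-f|$, and

$$J(b,\Phi w)=z\cdot y\ge f\cdot y-|z-f||y|. \tag{5.11}$$

In cases (a) and (b),

$$Qm^{\alpha/2}\asymp_ip^{\alpha/2},\qquad |\Lambda^{-1/2}v|\le Cm^{\alpha/2},\qquad f\cdot\Lambda^{-1/2}v\asymp_im^{\alpha\{1-\min(\beta,\beta_0)\}/2}.$$

Since $f$ vanishes on the support of $w$, it follows that

$$|y|\asymp_ip^{\alpha/2},\qquad f\cdot y\asymp_ip^{\alpha(1-s)/2}.$$

These two relations also hold in case (c), where $s=1$ and $Q,v$ do not depend on $p$. Now (5.11) gives (P3) with a constant $c_i$ that does not depend on $p$.

*Proof of* (P1). Write $\Phi\Lambda^{1/2}=\Phi_0\Lambda^{1/2}+\sum_i\Delta_i$, where, with the vectors of stage $i$,

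$$\Delta_iz=\sum_{x\in\{v,w\}}(z\cdot\Lambda^{1/2}x)(\Phi x-\Phi_0x).$$

Different $\Delta_i$ depend on disjoint sets of coordinates and take values in spans of disjoint sets of the functions $e_1,e_2,\dots$. We have

$$|\Lambda^{1/2}v|\le Cm^{-\alpha/2},\qquad |\Phi_0v|_q\le Cm^q,\qquad |\Phi v|_q\le D^q,\qquad \|\Phi v-\Phi_0v\|_\infty\le Cm^{1/2},$$

and the same bounds hold for $w$ with $p$ in place of $m$.

By (5.10), the squared Hilbert–Schmidt norm of $\Delta_i$, with $|\cdot|_q$ on its range, is at most $C(2^{-i}+m^{2q-\alpha})$. This is bounded in $i$, and it is summable if $2q<\alpha$, because $m\ge2^i$. For the same norms, $\Phi_0\Lambda^{1/2}$ is bounded, and it is Hilbert–Schmidt if $2q<\alpha-1$. By (2.1), this proves (A4) and the assertion about the paths.

Next, $\sum_j\lambda_j<\infty$ and the sum of $m^{(1-\alpha)/2}$ over the stages is finite. Hence the series $X=\sum_j\lambda_j^{1/2}U_je_{2(j+r)}+\sum_i\Delta_iU$ converges in mean square uniformly in $t$, and $K_X$ is continuous.

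Finally, $\phi_j=e_{2(j+r)}$ for odd $j$. Applying Proposition 2.1 to the span of the first $k$ of these functions gives $\tau_k\ge ck^{-a}$ for every $k$. □

The last lemma uses the Gram matrix representation of the variance, as in [1], and makes the lower bound simultaneous in $\rho$.

**Lemma 5.4.** *Let $X$ be Gaussian and satisfy* (A3), *with $\tau_k\ge ck^{-a}$. Let $\varepsilon$ be standard normal and independent of $X$. There is $c_0>0$ such that, along any sequence of integer pairs $(n,d)$ with $d/n\to0$ and $d/\log n\to\infty$,*

$$\mathbb P\Big(\inf_{0<\rho\le d^{-a}}\mathcal E_n(\rho)\ge c_0d/n\Big)\to1 .$$

**Proof.** Use the coordinates of Proposition 2.1, and let $\boldsymbol\xi_k$, $\mathbf Y$ and $\boldsymbol\varepsilon$ be the vectors of sample values. Minimizing first over the unpenalized coordinates projects these vectors on a subspace of dimension $n'\ge n-r$. Conditionally on that subspace, the remaining $\boldsymbol\xi_k$ and $\boldsymbol\varepsilon$ are independent standard normal vectors in $\mathbb R^{n'}$. Keep the same notation for the projections and relabel the penalized coordinates. Then $\tau_k\asymp k^{-a}$ for all $k$.

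Put $\mathbf A=\sum_k\tau_k\boldsymbol\xi_k\boldsymbol\xi_k^T$ and $\mathbf Bx=(\tau_k\boldsymbol\xi_k^Tx)_{k\ge1}$. The penalized coordinates of $\widehat\eta_\rho$ are $\mathbf M_\rho\mathbf Y$, where $\mathbf M_\rho=\mathbf B(\mathbf A+n\rho I)^{-1}$. Hence $\mathcal E_n(\rho)\ge|\mathbf M_\rho\mathbf Y-z^0|^2$, where $z^0$ contains the corresponding coordinates of $\eta$.

Write $\mathsf s_j$ for the $j$th largest singular value. For $N\ge k$, an $N\times k$ standard Gaussian matrix has $\mathsf s_k\ge\sqrt N-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ [6, Theorem II.13]. Using this and Chebyshev's inequality, we have with probability tending to one

$$\mathsf s_{3d}(\mathbf B)\ge c\sqrt n\,d^{-a},\qquad \mathsf s_{n'}(\mathbf A)\ge cn\tau_{2n},\qquad \mathsf s_{2d}(\mathbf A)\le\frac1d\sum_{k>d}\tau_k|\boldsymbol\xi_k|^2\le Cnd^{-a}.$$

Since $\mathsf s_{3d}(\mathbf B)\le\mathsf s_d(\mathbf M_\rho)\,\mathsf s_{2d}(\mathbf A+n\rho I)$, it follows that $\mathsf s_d(\mathbf M_\rho)\ge c/\sqrt n$ for all $0\le\rho\le d^{-a}$.

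Condition on curves satisfying these bounds, and fix $\rho$. The projection of $\mathbf M_\rho\mathbf Y$ on the first $d$ left singular vectors of $\mathbf M_\rho$ has density at most $(2\pi c^2/n)^{-d/2}$. A ball of radius $c'\sqrt{d/n}$ in $\mathbb R^d$ has volume at most $(2\pi ec'^2/n)^{d/2}$. For a sufficiently small $c'$, therefore,

$$\mathbb P\big(|\mathbf M_\rho\mathbf Y-z^0|\le c'\sqrt{d/n}\ \big|\ X_1,\dots,X_n\big)\le e^{-d}. \tag{5.12}$$

The Lipschitz constant of $\rho\mapsto\mathbf M_\rho\mathbf Y$ is at most $n\,\mathsf s_1(\mathbf B)\,\mathsf s_{n'}(\mathbf A)^{-2}|\mathbf Y|=O_p(n^{2a})$. Apply (5.12) on a grid of mesh $n^{-2a-1}$ in $[0,d^{-a}]$. The union bound tends to zero because $d/\log n\to\infty$. The error between grid points is $O_p(1/n)=o_p(\sqrt{d/n})$, so the lemma holds with $c_0=c'^2/4$. □

### 5.4. Proof of Theorem 3.4

The model is Gaussian, so (A1), (A2) and (3.1) hold.

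*Condition* (A3). Bessel expansions of this kind are known; see [7]. Differentiating the eigenvalue equation for $K_X(t,t')=\min(t,t')^\theta$ gives

$$\lambda(t^{1-\theta}\phi')'=-\theta\phi,\qquad \phi(0)=0,\qquad \phi'(1)=0 .$$

Put $x=t^q$ and $\mu=1-1/(2q)\in(0,1/2)$, and let $\mathsf J_\mu$ be the Bessel function of the first kind. The solutions are

$$\phi_j(t)=N_jx^\mu\mathsf J_\mu(z_jx),\qquad \lambda_j=\theta/(qz_j)^2,$$

where $z_j$ is the $j$th positive zero of $\mathsf J_{\mu-1}$. We use the classical facts [18] that $z_j=\pi j+\text{const}+O(1/j)$, that $\mathsf J_\mu(y)=O(y^\mu)$ at zero, and that

$$\mathsf J_\mu(y)=\{2/(\pi y)\}^{1/2}\cos(y-\mu\pi/2-\pi/4)+O(y^{-3/2}),\qquad y\to\infty .$$

They give the eigenvalue conditions with $\alpha=2$, and $N_j^{-2}=q^{-1}\int_0^1x\,\mathsf J_\mu(z_jx)^2dx\asymp1/j$. Moreover,

$$f_j=\lambda_j^{1/2}\int_0^1t^{-\nu}\phi_j(t)\,dt=\frac{\lambda_j^{1/2}N_j}{q}\,z_j^{1/2-\kappa}\int_0^{z_j}y^{\kappa-3/2}\mathsf J_\mu(y)\,dy .$$

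The last integral is bounded in $j$ because $-1<\kappa-3/2\le0$. Thus $|f_j|\le Cj^{-\kappa}$.

*Condition* (A4). Here $\|h\|_{\mathcal H}^2=\theta^{-1}\int_0^1h'(t)^2t^{2-2q}dt$, and $1/2<q<1$. Hardy's inequality in the variable $u$ gives

$$\int_0^1\!\!\int_0^{1-t}\frac{\{h(t+u)-h(t)\}^2}{u^{1+2q}}\,du\,dt\le\frac1{q^2}\int_0^1\!\!\int_0^{1-t}h'(t+u)^2u^{1-2q}\,du\,dt=C\|h\|_{\mathcal H}^2 .$$

The left side is, up to a constant, the squared seminorm of $W^q$. Also $\|h\|^2\le\lambda_1\|h\|^2_{\mathcal H}$, so (A4) holds.

We have $\beta\le1<\beta_0$ and $q\beta=q+1/2-\nu$. This gives the stated value of $s$, and $s<1$. Since $q<\alpha/2$, (3.3) gives $\delta_3<\delta_*$. The upper bound follows from Theorem 3.2. For the lower bound, put $\rho_n=n^{-\delta_3/s}$, and fix a nonzero smooth function $\Xi\ge0$ with compact support in $(0,1)$.

*The range $\rho\le\rho_n$.* The functions $b_l(t)=\Xi'(kt-l+1)$, $1\le l\le k$, have disjoint supports, and $J(b_l)=Ck^{2r-1}$. The variables

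$$\langle b_l,X\rangle=-k^{-1}\int_0^1\Xi(kt-l+1)\,dX(t)$$

are independent, with variances at least $ck^{-3}$. Proposition 2.1 gives $\tau_k\ge ck^{-2r-2}=ck^{-a}$. Lemma 5.4 with $d=\lfloor\rho_n^{-1/a}\rfloor$ now shows that $\inf_{\rho\le\rho_n}\mathcal E_n(\rho)\ge cn^{-\delta_3}$ with probability tending to one.

*The range $\rho>\rho_n$.* For $0<h\le1$, let $\chi_h(t)=\Xi^{(r)}(t/h)$. There is $\zeta_h\in L_X^2$ with $\mathbb E[\zeta_hX(t)]=\chi_h(t)$ and $\mathbb E\zeta_h^2=\|\chi_h\|^2_{\mathcal H}=Ch^{-\theta}$. Integrating by parts $r$ times, we obtain, with $c>0$,

$$\mathbb E(\zeta_h\eta)=\int_0^1t^{-\nu}\chi_h(t)\,dt=ch^{1-\nu},\qquad |\langle b,\chi_h\rangle|\le Ch^{r+1/2}J(b)^{1/2}.$$

By the Cauchy–Schwarz inequality, every $b\in W^r$ satisfies

$$ch^{q\beta}\le\|\eta-\langle b,X\rangle\|_{L_X^2}+h^{r+q}J(b)^{1/2}.$$

Taking $h^{2(r+q)}=\rho$ gives $\mathcal A(\rho)\ge c\rho^s$ for all $\rho\le1$.

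The quantity $J(\widehat b_\rho)$ is nonincreasing in $\rho$, as follows by adding the optimality inequalities for two values of $\rho$. By Lemmas 5.1 and 5.2, $J(\widehat b_{\rho_n})=O_p(\rho_n^{s-1})$. On the event $J(\widehat b_{\rho_n})\le L\rho_n^{s-1}$, all $\rho>\rho_n$ and $0<\gamma\le1$ satisfy

$$\mathcal E_n(\rho)\ge\mathcal A(\gamma\rho_n)-\gamma\rho_nJ(\widehat b_\rho)\ge(c\gamma^s-L\gamma)\,n^{-\delta_3}.$$

Choose $L$ so that this event has probability as close to one as desired. Since $s<1$, the factor $c\gamma^s-L\gamma$ is positive for a small fixed $\gamma$. Combining the two ranges completes the proof. □
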